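# $\ell_1^2-\eta\ell_2^2$ regularization reaches almost linear sparsity in few-view tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the non-convex term of $\|\cdot\|_{\ell_1}^2-\eta\|\cdot\|_{\ell_2}^2$ regularization can change the order of the recoverable sparsity. We consider periodic discrete tomography on an $N\times N$ grid with a fixed number $d\ge3$ of views, for an image made of $s$ random particles with positive intensities. Let $B=N^{1-1/(d-1)}$. For $\eta=0$, recovery fails when $s\gg B$, even with exact data. For every $0<\eta\le1$ and exponentially distributed intensities, all regularized solutions have vanishing relative error up to $s=N/(\log N)^{C}$, although there are only $dN$ measurements. For a general class of intensity laws the same holds when $s\ll N^{1-1/(2d-2)}$. Both results allow arbitrary noise of level $o(B/\log N)$, and no method tolerates a noise level much larger than $B$. A linear programming relaxation of the non-convex problem has the same guarantees.

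**Keywords.** Sparsity regularization, $\ell_1^2-\eta\ell_2^2$ regularization, non-convex, discrete tomography, convergence rate, linear programming relaxation

## 1 Introduction

The non-convex penalties $\|x\|_{\ell_1}-\eta\|x\|_{\ell_2}$ [3, 15] and
$$\mathcal R_\eta(x):=\|x\|_{\ell_1}^2-\eta\|x\|_{\ell_2}^2,\qquad 0<\eta\le1,$$
are intended to improve on the $\ell_1$-norm. The second was studied by Li and Ding for linear [8] and nonlinear [9] ill-posed problems. In the experiments of [9], the reconstruction improves with $\eta$ and is best at $\eta=1$. The estimates in [9] do not explain this, since they deteriorate as $\eta\to1$ and give no rate at $\eta=1$. They also concern global minimizers, whereas the algorithm is only known to approach stationary points. Two questions remain. Can $\mathcal R_\eta$ recover substantially more than the $\ell_1$-norm? If so, is the gain available in polynomial time?

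We answer both questions positively for the equation
$$Ax=y \tag{1.1}$$
of discrete tomography. Let $N$ be prime, $\mathbb F=\mathbb Z/N\mathbb Z$ and $d\ge3$. Let $\pi_l$, $l\in\mathbb Z_d$, be pairwise linearly independent linear forms on $\mathbb F^2$. The points $v\in\mathbb F^2$ are the *pixels*, and the level sets $r$ of $\pi_l$ are the *rays of view $l$*. For $d=3$ one may take rows, columns and periodic diagonals. We set
$$(Ax)_r=\sum_{v\in r}x_v,\qquad \|z\|_Y=\frac1d\sum_r|z_r|.$$
There are $N^2$ unknowns and $dN$ data. Moreover $\|Ax\|_Y\le\|x\|_{\ell_1}$, with equality for $x\ge0$.

The exact solution $x^\dagger$ is non-negative, and $y=Ax^\dagger$. Put $H=\lceil4\log N\rceil$. We call the data $y^\delta$ *admissible* if
$$\|y^\delta-y\|_Y\le\delta,\qquad 0\le y^\delta\le H.$$
In our model $0\le y<H$ with probability tending to one, so the second condition can be enforced by clipping.

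### 1.1 Related works

Recovery guarantees for these penalties have been proved under restricted isometry or restricted eigenvalue conditions; see [6, 15] for $\ell_1-\ell_2$ and [16] for $\mathcal R_\eta$. Tran and Webster [14] showed that a large class of concave symmetric penalties is at least as good as $\ell_1$ for uniform recovery. A guarantee for all $s$-sparse vectors cannot, however, improve on $\ell_1$ by more than one unit of sparsity in the case of $\mathcal R_\eta$ (Remark 4.4). We therefore study typical images. Negative $\ell_2$ penalties on the simplex, where the $\ell_1$-norm is constant, were considered in [10].

Sparse few-view tomography arises in particle image velocimetry [4]. Its main obstacle is the presence of *ghosts*, which are empty pixels all of whose rays are occupied. Petra and Schnörr [12] gave an average-case analysis of $\ell_1$ and non-negative recovery for such problems.

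The idea that coincidences among real-valued measurements identify particles is known from verification decoding [11, 17], a combinatorial procedure based on equality tests. We show that a general-purpose penalty exploits the same information, and does so stably. Our construction in Section 3.2 uses the theorem of Pippenger and Spencer [7, 13]. Its exchange step is related to the alternating trees of Frieze and Sorkin [5] for random three-dimensional assignment.

### 1.2 Contribution and organization

We study the problem
$$\min_{x\in\mathbb R^{\mathbb F^2}}\Big\{\mathcal J_{\alpha,\eta}^\delta(x)=\frac12\|Ax-y^\delta\|_Y^2+\alpha\mathcal R_\eta(x)\Big\}, \tag{1.2}$$
with no sign constraint. This is the functional of [8, 9] with $q=2$, except that the data norm is an $\ell_1$-norm. The image has $s$ particles with independent uniform positions and independent intensities. Throughout,
$$B=N^{(d-2)/(d-1)},\qquad\theta=s/N,\qquad\nu=d(d-1).$$
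By recovery we mean that the relative $\ell_1$-error of every minimizer tends to zero in probability as $N\to\infty$. Our results are as follows.

- For $\eta=0$, recovery fails if $s/B\to\infty$, even for exact data and for every $\alpha$ (Theorem 4.2).
- For every $0<\eta\le1$, recovery holds if $B\le s=o(N^{1-1/(2d-2)})$. The upper limit is the threshold of $\ell_1$ with $2d-1$ views. If the intensity density is comparable to $e^{-a}$, recovery holds up to $s=o(N/\log^{4\nu}N)$. Noise of level $\delta=o(B/\log N)$ is allowed in both cases (Theorem 3.6).
- No method succeeds if $B\ll s\ll N$ and $\delta\gg B$ (Theorem 4.3).
- A single linear program without parameters attains the rate of Theorem 3.6 (Theorem 5.1).

With three views and exponential intensities, the non-convex term thus raises the recoverable sparsity from $N^{1/2}$ to $N^{1-o(1)}$.

The mechanism is the following. All non-negative solutions of (1.1) have the same $\ell_1$-norm, so $\mathcal R_\eta$ favors those with large $\ell_2$-norm. These place their mass on pixels whose $d$ measurements nearly agree, and putting a fixed fraction of the mass on ghosts costs at least order $B$. The difficulty is that $x^\dagger$ itself incurs a cost of order $s^2/N$ from particles that share a ray, and this can be far larger than $B$. Our main step is to construct another image, with almost the same data and no shared rays, whose cost is $o(B)$.

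Section 2 contains the deterministic analysis of (1.2). Section 3 proves the convergence rate, and Section 4 the lower bounds. Section 5 presents the linear program.

## 2 Well-posedness of the regularization problem

In this section we reduce (1.2) to the maximization of the $\ell_2$-norm over a polytope. The argument includes the case $\eta=1$.

**Definition 2.1.** For $z\ge0$, let
$$\mathcal C(z)=\{x\ge0: Ax\le z\},\qquad \Lambda_v(z)=\min_{r\ni v}z_r .$$
For $x\in\mathcal C(y)$, the *defect* of $x$ is
$$\mathcal E(x)=\frac1d\sum_ry_r^2-\langle\Lambda(y),x\rangle .$$

The vector $\Lambda(z)$ is the count-min estimate of [2]. Every $x\in\mathcal C(z)$ satisfies $x\le\Lambda(z)$, and hence $\|x\|_{\ell_2}^2\le\langle\Lambda(z),x\rangle$. With $\omega_v=\frac1d\sum_{r\ni v}y_r-\Lambda_v(y)$, the defect is a sum of non-negative terms:
$$\mathcal E(x)=\frac1d\sum_ry_r\,(y-Ax)_r+\sum_v\omega_vx_v. \tag{2.1}$$

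**Lemma 2.2.** *For $x\ge0$ and $z\ge0$ there is $\bar x\in\mathcal C(z)$ with $\bar x\le x$ and $\|x-\bar x\|_{\ell_1}\le d\,\|(Ax-z)_+\|_Y$.*

**Proof.** Visit the rays one at a time. If the current sum on $r$ exceeds $z_r$, scale the entries on $r$ so that it equals $z_r$. This removes mass at most $((Ax)_r-z_r)_+$ and increases no ray sum. ∎

### 2.1 Existence

Let $y^\delta\ge0$. Write $m=\|y^\delta\|_Y$ and $V=V(x)=\|(Ax-y^\delta)_+\|_Y+\|x_-\|_{\ell_1}$. From $|u|=2u_+-u$ we obtain
$$\|Ax-y^\delta\|_Y=m+2V-\|x\|_{\ell_1}. \tag{2.2}$$
Completing the square gives
$$\mathcal J_{\alpha,\eta}^\delta(x)=\frac{\alpha(m+2V)^2}{1+2\alpha}+\frac{1+2\alpha}2\Big(\|x\|_{\ell_1}-\frac{m+2V}{1+2\alpha}\Big)^2-\alpha\eta\|x\|_{\ell_2}^2. \tag{2.3}$$

**Lemma 2.3 (Existence).** *Let $0\le y^\delta\le H$, $m\ge2(d+1)H$, $0<\alpha\le1/6$ and $0<\eta\le1$. Suppose that $x^1\in\mathcal C(y^\delta)$ satisfies $\|x^1\|_{\ell_1}\ge(1-\alpha)m$. Then (1.2) has a minimizer. For every minimizer $x$ there is $\bar x\in\mathcal C(y^\delta)$ with*
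$$\|x-\bar x\|_{\ell_1}\le2(d+1)H,\qquad \|\bar x\|_{\ell_2}^2\ge\|x^1\|_{\ell_2}^2-4H\alpha m .$$

**Proof.** We have $m/(1+2\alpha)\le\|x^1\|_{\ell_1}\le m$. Choose $t\in[(1+2\alpha)^{-1},1]$ such that $x'=tx^1$ has $\ell_1$-norm $m/(1+2\alpha)$. Then $V(x')=0$. By (2.3), every $x$ with $\mathcal J_{\alpha,\eta}^\delta(x)\le\mathcal J_{\alpha,\eta}^\delta(x')$ satisfies
$$3V(m+V)\le\eta\big(\|x\|_{\ell_2}^2-\|x'\|_{\ell_2}^2\big). \tag{2.4}$$

Since $Ax_+=Ax+Ax_-$, we have $\|(Ax_+-y^\delta)_+\|_Y\le V$. Averaging the inequality $x_v\le(Ax_+)_r$ over the rays through $v$ gives $x_v\le H+V$. Also $x_v\ge-V$, and $\|x\|_{\ell_1}\le m+2V$ by (2.2). Hence $\|x\|_{\ell_2}^2\le2(H+V)(m+V)$, and (2.4) yields $V\le2H$. The sublevel set is therefore compact, and a minimizer exists.

Apply Lemma 2.2 to $x_+$. This gives $\bar x\in\mathcal C(y^\delta)$ with $\|x-\bar x\|_{\ell_1}\le(d+1)V\le 2(d+1)H$. As $|x_v+\bar x_v|\le4H$,
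$$\|x\|_{\ell_2}^2-\|\bar x\|_{\ell_2}^2\le4(d+1)HV\le2mV .$$
Together with (2.4), this gives $\|\bar x\|_{\ell_2}^2\ge\|x'\|_{\ell_2}^2\ge(1-4\alpha)\|x^1\|_{\ell_2}^2$. Finally, $\|x^1\|_{\ell_2}^2\le Hm$. ∎

### 2.2 Stability

The next result compares the minimizers with an arbitrary element of $\mathcal C(y)$, which need not be $x^\dagger$.

**Theorem 2.4 (Stability).** *Let $0\le y\le H$, let $y^\delta$ be admissible, and let $m,\alpha,\eta$ be as in Lemma 2.3. For $x^0\in\mathcal C(y)$ put*
$$\Delta=\|y-Ax^0\|_Y,\qquad \Gamma=\frac1d\sum_ry_r^2-\|x^0\|_{\ell_2}^2 .$$
*If $\Delta+(d+1)\delta\le\alpha m$, then (1.2) has a minimizer. For every minimizer $x^\delta_{\alpha,\eta}$ there is $\tilde x\in\mathcal C(y)$ with*
$$\|x^\delta_{\alpha,\eta}-\tilde x\|_{\ell_1}\le2(d+1)H+d\delta,\qquad\mathcal E(\tilde x)\le\Gamma+8H\alpha m .$$

**Proof.** Lemma 2.2, applied to $x^0$ and $y^\delta$, gives $x^1\in\mathcal C(y^\delta)$ with $\|x^0-x^1\|_{\ell_1}\le d\delta$. Thus
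$$\|x^1\|_{\ell_1}\ge m-\Delta-(d+1)\delta,\qquad\|x^1\|_{\ell_2}^2\ge\|x^0\|_{\ell_2}^2-2dH\delta. \tag{2.5}$$
In the same way, every $\bar x\in\mathcal C(y^\delta)$ is within $\ell_1$-distance $d\delta$ of some $\tilde x\in\mathcal C(y)$. Since $|\Lambda_v(y^\delta)-\Lambda_v(y)|\le\sum_{r\ni v}|y_r^\delta-y_r|$,
$$\langle\Lambda(y^\delta),\bar x\rangle\le\langle\Lambda(y),\bar x\rangle+\sum_r|y^\delta_r-y_r|\,(A\bar x)_r\le\langle\Lambda(y),\tilde x\rangle+2dH\delta. \tag{2.6}$$
By (2.5), Lemma 2.3 applies. Take $\bar x$ from that lemma and use $\|\bar x\|_{\ell_2}^2\le\langle\Lambda(y^\delta),\bar x\rangle$. We obtain $\mathcal E(\tilde x)\le\Gamma+4dH\delta+4H\alpha m$, and $d\delta\le\alpha m$. ∎

## 3 Convergence rate of the regularized solutions

**Assumption 3.1.** The exact solution is $x^\dagger=\sum_{i=1}^sa_ie_{p_i}$ with $B\le s\le N$. The positions $p_i$ are uniform on $\mathbb F^2$. The intensities $a_i$ have a fixed density $f$ on $(0,\infty)$ with $f(a)\le\kappa e^{-a}$. All these variables are independent.

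Every bounded density with compact support is allowed. In what follows $N\to\infty$ through primes with $d$ fixed, and the constants $C,c>0$ depend only on $d$ and $\kappa$. We write $X=O_P(t)$ if $X/t$ is bounded in probability, and $X=o_P(t)$ if it tends to zero in probability. Note that $B\ge\sqrt N$ and $\theta\ge N^{-1/2}$.

Since $\mathbb Ee^{y_r/2}\le(1+2\kappa/N)^s\le e^{2\kappa}$, a union bound and the law of large numbers give
$$\mathbb P\big(\max_ry_r<H,\ \|x^\dagger\|_{\ell_1}\ge cs\big)\to1. \tag{3.1}$$

### 3.1 An error estimate

**Lemma 3.2.** *Under Assumption 3.1, for every $\rho>0$ there is a random variable $W\ge0$ with $\mathbb EW\le Cs\big((\rho s/B)^{d-1}+\theta\big)$ such that*
$$\|x-x^\dagger\|_{\ell_1}\le\frac{2\mathcal E(x)}\rho+\sqrt{s\,\mathcal E(x)}+2W\qquad\text{for all }x\in\mathcal C(y).$$

**Proof.** Let $S=\operatorname{supp}x^\dagger$, $\Lambda=\Lambda(y)$, and
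$$W=\sum_{v\notin S,\ \omega_v\le\rho}\Lambda_v+\sum_{v\in S}(\Lambda_v-x_v^\dagger).$$
By (2.1) and $x\le\Lambda$, we have $\|(x-x^\dagger)_+\|_{\ell_1}\le\mathcal E(x)/\rho+W$. The vector $u=y-Ax$ satisfies $0\le u\le y$ and has at most $ds$ non-zero entries. Hence
$$\|x^\dagger\|_{\ell_1}-\|x\|_{\ell_1}=\frac1d\sum_ru_r\le\Big(\frac sd\sum_ru_r^2\Big)^{1/2}\le\sqrt{s\,\mathcal E(x)}.$$
The inequality now follows from $\|x-x^\dagger\|_{\ell_1}=2\|(x-x^\dagger)_+\|_{\ell_1}+\|x^\dagger\|_{\ell_1}-\|x\|_{\ell_1}$.

The second sum in $W$ is at most $\sum_{i\ne j}a_j\mathbf 1\{\pi_0(p_i)=\pi_0(p_j)\}$, whose mean is at most $C\theta s$.

For the first sum, fix $v$. Let $j_l$ be the number of particles on the ray of view $l$ through $v$, not counting those at $v$. Then $\mathbb E\prod_lj_l\le\theta^d$. Condition on positions with $v\notin S$. If some $j_l=0$, then $\Lambda_v=0$. Otherwise the $d$ ray values are independent and have densities at most $\kappa$. The condition $\omega_v\le\rho$ forces all of them to lie within $d\rho$ of the value in view $0$. The conditional mean of the term is therefore at most $Cj_0\rho^{d-1}\le C\rho^{d-1}\prod_lj_l$. Summing over $v$ gives $CN^2\theta^d\rho^{d-1}=Cs(\rho s/B)^{d-1}$. ∎

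Note that a defect $o(B)$ implies a relative error $o_P(1)$. It remains to find $x^0$ with small $\Delta$ and $\Gamma$.

### 3.2 Removal of shared rays

We use the following theorem. The codegree of two vertices is the number of edges containing both.

**Lemma 3.3 (Pippenger and Spencer [13]; see also [7]).** *For every $k\ge2$ and $\gamma>0$ there is $\zeta>0$ with the following property. If a $k$-uniform hypergraph has degrees at most $D$ and codegrees at most $\zeta D$, then its edges can be partitioned into at most $(1+\gamma)D$ matchings.*

A particle is *isolated* if it shares no ray with another particle. We condition on all intensities, on the set of indices of isolated particles, on the positions of all other particles, and on the positions of some isolated particles. The remaining isolated particles are *hidden*. Their positions are uniformly distributed over the tuples for which they are isolated.

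A *star* consists of a center $v_*\in\mathbb F^2$ and pixels $v_k$, $k\in\mathbb Z_d$, with $\pi_k(v_k)=\pi_k(v_*)$. Its *coordinates* are $v_*$ and the $\nu$ numbers $\pi_l(v_k)$, $k\ne l$. They determine the star. We call the pairs $(k,l)$, $k\neq l$, *roles*.

We define a hypergraph $\mathcal H$ with one class of $b$ vertices for each role and a central class of $w$ vertices.

- The class of one role $(k_0,l_0)$ consists of $b$ arbitrary, fixed, distinct rays of view $l_0$. The coordinate of the ray $\{\pi_{l_0}=u\}$ is $u$.
- The other classes are fixed disjoint sets of hidden particles. The coordinate of particle $i$ is $\pi_l(p_i)$ in the class of role $(k,l)$, and $p_i$ in the central class.
- A tuple with one vertex from each class is an edge if its coordinates are those of a star.

**Lemma 3.4.** *For every $0<\gamma<1$ there is $K=K(d,\gamma)$ such that, if*
$$\theta\le1/K,\qquad b\ge K,\qquad w\ge Kb,\qquad D:=wb^{\nu-1}B^{-\nu}\ge K,$$
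*then the expected size of a largest matching in $\mathcal H$ is at least $(1-\gamma)b$.*

**Proof.** *Step 1: one edge.* Fix at most $2\nu$ hidden particles and condition on all other positions. Let $\mathbb P_0$ be the law under which the chosen particles are independent and uniform. Let $\mathcal A$ be the event that they are isolated. Their actual law is $\mathbb P_0(\cdot\mid\mathcal A)$, and $\mathbb P_0(\mathcal A)\ge1-C\theta$. Thus, for any event $E$,
$$\mathbb P_0(E\cap\mathcal A)\le\mathbb P(E)\le(1+C\theta)\mathbb P_0(E). \tag{3.2}$$

Stars form a vector space of dimension $d+2$, and $N^{d+1}$ of them have a prescribed coordinate in role $(k_0,l_0)$. Under $\mathbb P_0$, the other $\nu+1$ scalar coordinates of a tuple $e$ are independent and uniform. So $e$ is an edge with $\mathbb P_0$-probability $N^{d-\nu}=B^{-\nu}$.

Given this event, $v_*$ is uniform, and $v_{k_0}$ is the intersection of the fixed ray with the ray of view $k_0$ through $v_*$. The other $v_k$ are independent and uniform on their rays through $v_*$. The particle with role $(k,l)$ is uniform on the ray of view $l$ through $v_k$. Consequently each ray through a particle of $e$ is uniform in its view, and two particles of $e$ share their ray of a given view with probability $1/N$. Hence $\mathcal A$ has conditional probability at least $1-C\theta$. By (3.2), the number $|\mathcal H|$ of edges satisfies
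$$\mathbb E|\mathcal H|\ge(1-C\theta)\,bD. \tag{3.3}$$

*Step 2: two edges.* For a non-empty set $T$ of classes, let $Z_T$ count the ordered pairs of edges that have the same vertex exactly in the classes of $T$. Suppose $T$ contains $t_k$ roles of the form $(k,\cdot)$, and put $t=\sum_kt_k$. Put $\sigma=1$ if $T$ contains the central class, and $\sigma=0$ otherwise. Let $n_T$ be the codimension, in $\mathbb F^{t+2\sigma}$, of the space of $T$-coordinates of stars.

If all coordinates were independent and uniform, two such tuples would both be edges with probability $B^{-2\nu}N^{n_T}$. The maps $v\mapsto\lambda v+v'$, $\lambda\ne0$, preserve stars and act transitively on ordered pairs of distinct rays of view $l_0$. So fixing the rays increases this probability by a factor of at most $N/(N-1)$. There are at most $b^{2\nu-t}w^{2-\sigma}$ pairs of tuples, and (3.2) gives
$$\mathbb EZ_T\le(1+C\theta)\,bD^2\phi_T,\qquad \phi_T=b^{1-t}w^{-\sigma}N^{n_T}.$$

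Since $b\le N$ and $t_k\le d-1$, we have
$$\Pi:=\prod_{k:\,t_k\ge1}\frac1N\Big(\frac Nb\Big)^{t_k}\le\max\{1,(B/b)^\nu\}.$$
Hence $b\Pi/w\le\max\{b/w,1/D\}\le1/K$. There are three cases.

1. If $\sigma=1$, the center and one coordinate of each $v_k$ are free and determine the rest. So $n_T=\sum_k(t_k-1)_+$ and $\phi_T=b\Pi/w$.
2. If $\sigma=0$ and some $t_k\ge2$, then this $v_k$ and one coordinate of every other $v_{k'}$ can be chosen freely. So $n_T\le\sum_k(t_k-1)_+-1$. As $w\le N$, we get $\phi_T\le b\Pi/N\le b\Pi/w$.
3. If $\sigma=0$ and all $t_k\le1$, then $n_T=0$ and $\phi_T=b^{1-t}$.

Thus $\phi_T=1$ if $T$ is a single role, and $\phi_T\le1/K$ in all other cases.

*Step 3: the matching.* By Step 2 and (3.3), each of the following sums has mean at most $CbD^2/K$:

- the sum of $(\deg-D)^2$ over a role class;
- the sum of squared degrees over the central class;
- the sum of squared codegrees over all pairs of vertices.

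Put $\gamma'=\gamma/4$, and take $\zeta$ from Lemma 3.3 for $\nu+1$ and $\gamma'$. Delete every edge that contains a vertex of degree above $(1+\gamma')D$ or a pair of codegree above $\zeta D$. The expected number of deleted edges is at most $C(\gamma'^{-2}+\zeta^{-1})bD/K$. The remaining edges split into at most $(1+\gamma')^2D$ matchings. By (3.3), the largest has expected size at least $(1-\gamma)b$ when $K$ is large. ∎

The fixed rays in Lemma 3.4 are arbitrary. This lets us apply the lemma repeatedly without tracking the distribution of the rays left over from earlier steps.

**Lemma 3.5.** *Let Assumption 3.1 hold with $f(a)\ge\kappa^{-1}e^{-a}$ for all $a>0$. Suppose that $\beta:=(\theta H^2)^{1/\nu}\to0$. Then there is $x^0\in\mathcal C(y)$, with at most one non-zero entry on each ray, such that*
$$\|y-Ax^0\|_Y=O_P(H^2\beta B).$$

**Proof.** We maintain a set $\mathcal M$ of pixels that meets every ray at most once and meets only occupied rays. An occupied ray that misses $\mathcal M$ is *open*, and its *value* is $y_r$. Initially $\mathcal M$ consists of the positions of the isolated particles. At the end we set $x^0=\sum_{v\in\mathcal M}\Lambda_v(y)e_v$.

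Take $K\ge\nu$ from Lemma 3.4 with $\gamma=1/(4\nu)$. For large $N$ we have $\theta\le\beta\le1/K$ and $\beta B\ge K$.

*Step 1: the initially open rays.* For an interval $J\subset[j,j+1)$, where $0\le j<H$ is an integer, put $n(J)=se^{-j}|J|$. Let $Y_l(J)$ count the initially open rays of view $l$ with value in $J$. This is the number of occupied rays of view $l$ with value in $J$, minus the number of isolated particles with intensity in $J$. So its mean $\mu(J)$ does not depend on $l$.

A particle fails to be isolated with probability at most $d\theta$. A ray contains exactly $k$ particles with probability at most $\theta^k/k!$, and $f^{*k}(a)\le\kappa^kH^{k-1}e^{-a}$ for $a\le H$. Summing over $k$ gives
$$\mu(J)\le C\theta H\,n(J). \tag{3.4}$$

We use the Efron–Stein inequality [1] in the form $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$, where $Z_i$ does not depend on particle $i$. Deleting an isolated particle does not change $Y_l(J)$. Deleting any other particle changes it by at most $d+1$, because at most $d$ particles become isolated. Hence $\operatorname{Var}Y_l(J)\le C\theta s=C\theta^2N$, and
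$$\mathbb E\max_l|Y_l(J)-\mu(J)|\le C\theta\sqrt N\le C\beta B. \tag{3.5}$$

*Step 2: bins and stocks.* Put $c_0=1/(4e\kappa)$ and $n_0=4dKc_0^{-1}HB\beta^{1-\nu}$. A *bin* is a dyadic subinterval $J$ of some $[j,j+1)$, $0\le j<H$, with $n(J)\ge n_0$. Its *depth* $\log_2(1/|J|)$ is less than $H$, and there are at most $2HN$ bins.

Give each particle an independent uniform label in $\{0,\dots,H-1\}$. The *stock* of $J$ consists of the isolated particles with intensity in $J$ and label equal to the depth of $J$. Different bins have disjoint stocks.

Let $\Omega$ be the event that $\max_ry_r<H$ and that every bin has at least $Q(J)=c_0n(J)/H$ particles in its stock. With probability $1-O(\theta)$, at least $s/2$ particles are isolated. Given such positions, each stock size is binomial with mean at least $2Q(J)\ge B$. Chernoff's inequality and (3.1) show that $\mathbb P(\Omega)\to1$.

Put $w(J)=\lfloor Q(J)/(2d)\rfloor$. By the choice of $n_0$, by (3.4), and since $\theta H^2\to0$, for large $N$ we have
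$$w(J)\ge KB\beta^{1-\nu},\qquad w(J)\ge2K\mu(J). \tag{3.6}$$

Reveal the intensities, the labels, the indices of the isolated particles and the positions of all other particles. This determines $\Omega$, the stocks and the initially open rays. On $\Omega$, we process the bins in a fixed order of decreasing depth. The positions in a stock stay hidden until its bin is processed.

*Step 3: processing a bin $J$.* Count the currently open rays with value in $J$ in each view. Let $b$ be the smallest count and $X(J)$ the largest. Unless $\beta B\le b\le w(J)/K$, do nothing.

Otherwise form $\nu$ groups, indexed by the roles. Group $(0,1)$ consists of $b$ of these open rays in each view. Every other group consists of $b$ stock particles. Form also $d$ central groups of $w(J)$ stock particles each. The stock is large enough for all these sets to be disjoint, and we choose them without looking at hidden positions. Remove the particles of the $\nu-1$ non-central groups from $\mathcal M$. Each of the $\nu$ groups now supplies $b$ open rays in each view.

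For $h\in\mathbb Z_d$, form a hypergraph $\mathcal H_h$ as above. It uses the $h$th central group, and the role $(k,l)$ is played by the rays of view $l$ of group $(k+h,l+h)$. Within one hypergraph, distinct roles use distinct groups. Each of the $\nu b$ rays of a view occurs in exactly one hypergraph. By (3.6), Lemma 3.4 applies to every $\mathcal H_h$. Take a largest matching in $\mathcal H_h$, and let $M_h$ be its size.

For each star in these matchings, replace $v_*$ in $\mathcal M$ by the $d$ pixels $v_k$. The pixel $v_k$ takes over the ray of view $k$ through $v_*$, and its other rays are open rays belonging to the edge. These rays are all distinct, also across different stars, so $\mathcal M$ keeps its two properties.

Each star closes $d-1$ open rays in each view. In every view, the original $b$ open rays have therefore been replaced by
$$b'=\nu b-(d-1)\sum_hM_h$$
open rays, all with values in $J$. By Lemma 3.4, the conditional mean of $b'$ is at most $\nu\gamma b=b/4$. If $b'>b$, undo the whole step.

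The step never increases the counts and does not change their differences between views. It adds at most $d^2b$ pixels to $\mathcal M$, and all rays through these pixels have values in $J$.

*Step 4: the total cost.* All expectations in this step are restricted to $\Omega$. Let $X'(J)$ be the largest count after $J$ is processed. Since differences between views are preserved,
$$X(J)-b=\max_lY_l(J)-\min_lY_l(J).$$
If $b>w(J)/K$, then (3.6) gives $b\le Y_0(J)\le2\big(Y_0(J)-\mu(J)\big)$. Considering the three ranges of $b$ and using (3.5), we obtain
$$\mathbb EX'(J)\le\tfrac14\mathbb EX(J)+C\beta B .$$

If the halves $J_1,J_2$ of $J$ are bins, then $X(J)\le X'(J_1)+X'(J_2)$. Otherwise $n(J)<2n_0$, and (3.4) gives $\mathbb EX(J)\le C\theta Hn_0\le C\beta B$. By induction, $\mathbb EX(J)$ and $\mathbb EX'(J)$ are at most $C\beta B$, uniformly over all bins. A unit interval that is not a bin has at most $C\beta B$ open rays in expectation, again by (3.4).

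An original pixel of $\mathcal M$ contributes nothing to $\|y-Ax^0\|_Y$. A pixel added in bin $J$ contributes at most $|J|$. So the bins of one depth in one unit interval contribute at most $C\beta B$ in expectation, and there are at most $H^2$ such families. Finally, each of the $H$ unit intervals retains at most $C\beta B$ open rays in expectation, and each of these contributes at most $H$. The total is at most $CH^2\beta B$. Markov's inequality completes the proof. ∎

### 3.3 The convergence rate

**Theorem 3.6 (Convergence rate).** *Let Assumption 3.1 hold. Let $\varepsilon=\varepsilon_N\to0$ and $\delta=o(\varepsilon B/\log N)$. Suppose that one of the following conditions holds:*

1. *$s^2/N\le\varepsilon B$;*
2. *$f(a)\ge\kappa^{-1}e^{-a}$ for all $a>0$, and $(s/N)^{1/\nu}\log^4N\le\varepsilon$.*

*Choose*
$$\alpha=\frac{\varepsilon B}{H\,\|y^\delta\|_Y}.$$
*Then, with probability tending to one, (1.2) has a minimizer for all admissible data and all $0<\eta\le1$. Moreover,*
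$$\sup\frac{\|x^\delta_{\alpha,\eta}-x^\dagger\|_{\ell_1}}{\|x^\dagger\|_{\ell_1}}=O_P\big(\sqrt\varepsilon\big),$$
*where the supremum is over all admissible data, all $0<\eta\le1$ and all minimizers.*

**Proof.** On the event in (3.1), $m\ge cs-\delta\ge cB/2$ for large $N$. Hence $m\ge2(d+1)H$ and $\alpha\le1/6$. Also $\alpha m=\varepsilon B/H$.

In case 1, take $x^0=x^\dagger$. Then $\Delta=0$ and
$$0\le\Gamma\le\frac1d\sum_l\sum_{i\ne j}a_ia_j\mathbf 1\{\pi_l(p_i)=\pi_l(p_j)\}.$$
So $\mathbb E\Gamma\le Cs^2/N\le C\varepsilon B$.

In case 2, take $x^0$ from Lemma 3.5. Since $\nu\ge6$, we have $H^3\beta\le H^{10/3}\theta^{1/\nu}=o(\varepsilon)$, and thus $\Delta=o_P(\varepsilon B/H)$. Each ray carries at most one non-zero entry of $x^0$, so
$$\Gamma=\frac1d\sum_r\big(y_r^2-(Ax^0)_r^2\big)\le2H\Delta=o_P(\varepsilon B).$$

In both cases $x^0$ does not depend on $y^\delta$ or $\eta$, and $\Delta+(d+1)\delta\le\alpha m$ with probability tending to one. By Theorem 2.4, every minimizer is within distance $2(d+1)H+d\delta$ of some $\tilde x\in\mathcal C(y)$ with
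$$\mathcal E(\tilde x)\le\Gamma+8\varepsilon B=O_P(\varepsilon B).$$

Both conditions imply $\varepsilon\ge\theta\ge N^{-1/2}$. Lemma 3.2 with $\rho=\sqrt\varepsilon\,B/s$ therefore gives $\|\tilde x-x^\dagger\|_{\ell_1}=O_P(\sqrt\varepsilon\,s)$, uniformly over these $\tilde x$. Finally, $H+\delta=O(\sqrt\varepsilon\,s)$ and $\|x^\dagger\|_{\ell_1}\ge cs$. ∎

Note that the estimate is uniform in $\eta$ and includes $\eta=1$. Letting $\varepsilon$ tend to zero slowly gives the ranges stated in Section 1.2.

**Remark 3.7 (Nonlinear detectors).** Let $F(x)=\hat a(Ax)$, where $\hat a(u)=u+u^k$, $k\in\mathbb N$, is the componentwise outer nonlinearity used in [9]. On $[0,\infty)$, $\hat a$ has a $1$-Lipschitz inverse. If $\|z^\delta-F(x^\dagger)\|_Y\le\delta$, then $y^\delta=\min\{H,\hat a^{-1}(z_+^\delta)\}$ is admissible on the event in (3.1). Theorem 3.6 thus applies to this nonlinear equation, with the misfit measured after inverting $\hat a$.

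## 4 Optimality of the recovery thresholds

Both lower bounds rest on an entropy estimate.

**Lemma 4.1.** *Let $B<k\le N$ and $\lambda=(k/B)^{d-1}$. Let $p_1,\dots,p_k$ be independent uniform pixels, and put $T=A\sum_ie_{p_i}$. If a random set $G$ of pixels is conditionally independent of $(p_1,\dots,p_k)$ given $T$, then*
$$\mathbb E\,\#\{i:p_i\in G\}\le\frac{Ck+\mathbb E|G|}{\log\lambda}.$$

**Proof.** The vector $T$ takes at most $\binom{N+k-1}{k}^d\le(2eN/k)^{dk}$ values. By symmetry and subadditivity of the Shannon entropy,
$$\operatorname{Ent}(p_1\mid T,G)=\operatorname{Ent}(p_1\mid T)\ge2\log N-\frac{\operatorname{Ent}(T)}k\ge\log(k\lambda)-C .$$

Let $O$ be the set of pixels all of whose rays are occupied. It is determined by $T$ and contains $p_1$. A pixel of $O$ either carries a particle or has $d$ distinct particles on its $d$ rays. Hence $\mathbb E|O|\le k+N^2(k/N)^d\le2k\lambda$.

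Put $g=\mathbf 1_O/(k\lambda)+\mathbf 1_G/k$. The inequalities of Gibbs and Jensen give
$$\operatorname{Ent}(p_1\mid T,G)\le-\mathbb E\log g(p_1)+\log\mathbb E\sum_vg(v)\le\log(k\lambda)-\mathbb P(p_1\in G)\log\lambda+\log\Big(2+\frac{\mathbb E|G|}k\Big).$$
Comparing the two bounds proves the lemma. ∎

### 4.1 The case $\eta=0$

**Theorem 4.2 (Failure of $\ell_1$).** *Let Assumption 3.1 hold with $s/B\to\infty$, and let $S=\operatorname{supp}x^\dagger$. There is $x'\ge0$ with*
$$Ax'=y,\qquad\sum_{v\in S}x'_v=o_P(s).$$
*This $x'$ is an $\ell_1$-minimum solution of (1.1). For exact data and every $\alpha>0$, the vector $x'/(1+2\alpha)$ minimizes $\mathcal J_{\alpha,0}^0$ and has relative error at least $1-o_P(1)$.*

**Proof.** Fix $0<h<1$. Consider the intervals $[jh,(j+1)h)$, $0\le j<h^{-2}$, that have positive probability. Group the particles according to which of these intervals contains their intensity, and condition on the intensities. With probability tending to one, each group contains at least a fixed positive fraction of the particles.

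In each group, draw new positions $p_i'$ as a conditionally independent copy of the old ones, given the ray counts $T$ of that group. For every particle in group $j$, move the mass $jh$ from $p_i$ to $p_i'$. The result $x'$ is non-negative and satisfies $Ax'=y$.

Apply Lemma 4.1 to the new positions of each group, with $G=S$. As the number of groups is fixed, only $o_P(s)$ new positions lie in $S$. Therefore
$$\sum_{v\in S}x_v'\le hs+\sum_ia_i\mathbf 1\{a_i\ge1/h\}+o_P(s).$$
Letting $h\to0$ sufficiently slowly proves the first assertion.

Every solution of (1.1) has $\ell_1$-norm at least $\|y\|_Y=\|x'\|_{\ell_1}$. By (2.3), $x'/(1+2\alpha)$ minimizes $\mathcal J_{\alpha,0}^0$. Its error on $S$ alone is at least $\|x^\dagger\|_{\ell_1}-o_P(s)$. ∎

Note that $B$ is the exact order of the $\ell_1$ threshold. The computation in Lemma 3.2, without the restriction on $\omega_v$, gives $\mathbb E\|\Lambda(y)-x^\dagger\|_{\ell_1}\le Cs\big((s/B)^{d-1}+\theta\big)$ for every $s\le N$. The $\ell_1$-minimum solutions are exactly the non-negative solutions, and these lie below $\Lambda(y)$. So they all have error $o_P(s)$ when $s=o(B)$.

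### 4.2 The case of large noise

**Theorem 4.3 (Noise threshold).** *Let Assumption 3.1 hold with $s=o(N)$, $s/B\to\infty$ and $\delta/B\to\infty$. There are data with $0\le y^\delta\le y$ and $\|y^\delta-y\|_Y\le\delta$ such that every reconstruction $\hat x$ that is a function of $y^\delta$ satisfies*
$$\|\hat x-x^\dagger\|_{\ell_1}\ge(1-o_P(1))\|x^\dagger\|_{\ell_1}.$$

**Proof.** Put $h=\min\{\delta/s,1\}$ and $L=(hs/B)^{1/2}$, so that $L\to\infty$. Let $y^\delta$ be the data obtained by rounding every intensity down to a multiple of $h$. Then $\|y^\delta-y\|_Y\le hs\le\delta$.

Where $\|\hat x\|_{\ell_1}>3s\,\mathbb Ea_1$, the assertion follows from the law of large numbers. We may thus replace $\hat x$ by $0$ on this event. For fixed $\gamma>0$, the set $G=\{v:|\hat x_v|>\gamma\}$ then has at most $Cs/\gamma$ elements.

Group the particles by their rounded intensity. The groups with fewer than $LB$ particles contain altogether at most
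$$LB\big(\sqrt L/h+1\big)+\#\{i:a_i>\sqrt L\}$$
particles, and this number has mean $o(s)$. Also, in expectation at most $\theta s=o(s)$ particles share their ray of view $0$.

For every other group $j$, let $G_j$ consist of the $v\in G$ whose ray of view $0$ contains exactly one particle, this particle belonging to group $j$. The sets $G_j$ are disjoint. Given the intensities, $G_j$ is a function of the ray counts of all groups, and different groups are independent. So Lemma 4.1 applies to each of these groups. Summing over them gives
$$\mathbb E\,\#\{i:p_i\in G\}\le o(s)+\frac{Cs+Cs/\gamma}{(d-1)\log L}=o(s).$$

By the Cauchy–Schwarz inequality, the particles in $G$ have total intensity $o_P(s)$. Hence
$$\|\hat x-x^\dagger\|_{\ell_1}\ge\|x^\dagger\|_{\ell_1}-\gamma s-o_P(s).$$
Since $\gamma$ is arbitrary, the theorem follows. ∎

**Remark 4.4 (Uniform recovery).** No comparable gain is possible for all sparse vectors at once. Let $A$ be any matrix and $0<\eta\le1$. Suppose that every $s$-sparse vector is an $\mathcal R_\eta$-minimum solution for its own data.

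Take $0\ne h\in\ker A$. Let $S$ index its $s$ largest entries in modulus, and let $h_i\ge0$ be the smallest of these, changing the sign of $h$ if necessary. Compare $x=-h_S-te_i$ with $x+h$ and let $t\to\infty$. This gives
$$\|h_S\|_{\ell_1}-\eta h_i\le\|h_{S^c}\|_{\ell_1}.$$
It follows that $h_i>0$, and so $\|h_{S\setminus\{i\}}\|_{\ell_1}<\|h_{S^c}\|_{\ell_1}+h_i$. This is the null space property of order $s-1$. Hence $\ell_1$-minimization already recovers all $(s-1)$-sparse vectors.

## 5 Computational approach

By Lemma 2.3, problem (1.2) essentially maximizes $\sum_vx_v^2$ over $\mathcal C(y^\delta)$. On this polytope $0\le x_v\le\Lambda_v(y^\delta)$. Replacing $x_v^2$ by its chord on this interval gives a linear relaxation.

**Algorithm 1** (linear relaxation of problem (1.2)).

1. Clip the data to $[0,H]$.
2. Compute $\Lambda_v=\min_{r\ni v}y_r^\delta$ for every pixel $v$.
3. Return any solution $\hat x$ of
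$$\max\{\langle\Lambda,x\rangle:\ x\ge0,\ Ax\le y^\delta\}.$$

This linear program has $N^2$ non-negative variables and $dN$ constraints, so it can be solved in polynomial time. It requires no knowledge of $s$, $\delta$ or $f$.

**Theorem 5.1.** *Under the hypotheses of Theorem 3.6,*
$$\sup\frac{\|\hat x-x^\dagger\|_{\ell_1}}{\|x^\dagger\|_{\ell_1}}=O_P\big(\sqrt\varepsilon\big),$$
*where the supremum is over all admissible data and all outputs of Algorithm 1.*

**Proof.** Work on the event in (3.1). Take $x^0$ as in the proof of Theorem 3.6, and $x^1\in\mathcal C(y^\delta)$ as in (2.5). By optimality of $\hat x$,
$$\langle\Lambda(y^\delta),\hat x\rangle\ge\langle\Lambda(y^\delta),x^1\rangle\ge\|x^1\|_{\ell_2}^2\ge\|x^0\|_{\ell_2}^2-2dH\delta .$$
By (2.6), there is $\tilde x\in\mathcal C(y)$ with $\|\hat x-\tilde x\|_{\ell_1}\le d\delta$ and
$$\mathcal E(\tilde x)\le\Gamma+4dH\delta=O_P(\varepsilon B).$$
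Lemma 3.2 with $\rho=\sqrt\varepsilon\,B/s$ gives the result, as in the proof of Theorem 3.6. ∎

Note that $\hat x$ need not minimize (1.2). By Theorems 3.6 and 5.1, however, it lies within relative distance $O_P(\sqrt\varepsilon)$ of every global minimizer.

## 6 Conclusion

In tomography with a fixed number $d\ge3$ of views, $\ell_1$ regularization stops recovering typical images at sparsity $N^{1-1/(d-1)}$. For every $0<\eta\le1$, the term $-\eta\|x\|_{\ell_2}^2$ raises this limit by a power of $N$. For intensities of exponential type, the recoverable sparsity is within a power of $\log N$ of the number of measurements. The tolerated noise level is optimal up to one logarithm, and a linear program achieves the same rate.

The results are asymptotic, and we have not optimized the logarithmic factors. They concern vanishing relative error for non-negative images in a periodic geometry, with an $\ell_1$ data norm. It remains open whether almost linear sparsity is reached for compactly supported intensity laws, and whether the results hold with a Hilbert data norm.
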